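# Invariant causal prediction under feedback: a sharp threshold for identification and optimal confidence bands

Claude

*Autonomous unpublished manuscript*

## Abstract

Can the direct causes of a target be found by experimenting on the other variables one at a time, if the target feeds back into them? Without feedback the answer is yes, and this underlies invariant causal prediction. We show that for nonparametric structural equation models with feedback the answer depends on smoothness, and we determine the exact threshold. If the mechanisms belong to a Gevrey class of order $s\le 2$, then observational data and one randomised experiment per predictor identify the whole model, without faithfulness. For every $s>2$, there are two models with identical distributions in all these environments such that the target has no cause in one and every predictor is a direct cause in the other. Infinite differentiability is therefore not sufficient. For $1<s<2$ we construct confidence bands for the mechanisms and confidence statements for the causes that do not use the location of the interventions. The width of the bands is $n^{-1/2}\exp\{C(\log n)^{s/2}\}$, which is minimax optimal up to the value of $C$.

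## 1 Introduction

Peters, Bühlmann and Meinshausen (2016) infer the direct causes of a target $Y$ from the fact that its conditional distribution given those causes does not change under interventions on other variables. Their Theorem 2 shows that, in an acyclic linear Gaussian model, one intervention on each variable other than $Y$ identifies all direct causes. Their assumptions exclude cycles through $Y$, and they leave open whether the approach extends to general feedback models.

Linear feedback is well understood. Total effects measured in experiments give linear equations for the direct effects (Hyttinen et al., 2012), unknown shift interventions can be used instead (Rothenhäusler et al., 2015), and estimation rates are known (Hütter and Rigollet, 2020).

For nonlinear feedback, Bongers et al. (2021) provide the foundations. Under faithfulness, invariant prediction returns ancestors rather than direct causes (Mooij et al., 2020). Methods based on conditional independence may have to intervene on all but one variable of a strongly connected component simultaneously (Mokhtarian et al., 2023). Likelihood methods for additive noise (Sethuraman et al., 2023; Turkoglu et al., 2026) avoid such tests, and the latter paper proves recovery of a Markov equivalence class under faithfulness. Identification results for nonparametric simultaneous equations typically use an observed shifter in every equation, including that of the target (Matzkin, 2008; Berry and Haile, 2018).

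We determine exactly for which Gevrey classes the identifiability theorem of Peters et al. survives nonlinear feedback.

### 1.1 Data from experiments that spare the target

There are $p\ge2$ predictors. Write $d=p+1$ and $X_d=Y$. We have $n$ independent observations from each environment $e\in\mathcal E=\{0,\dots,p\}$. Environment $0$ is observational. In environment $e\ge1$, the equation of one predictor $X_{j(e)}$ is replaced by an independent draw from a continuous positive density $\nu_e$, and all other equations are unchanged. Neither $j(e)$ nor $\nu_e$ has to be known. The design is *complete* if every predictor is randomised once. There is never an intervention on $Y$.

### 1.2 New contribution

The main result, Theorem 2, is that a complete design identifies the direct causes in all models of Gevrey order $s$ if and only if $s\le2$. The positive part holds for every graph and excludes no exceptional mechanisms. It does not rest on analytic continuation, since the classes with $s>1$ contain bump functions. The negative part is an exact equality of distributions, and it occurs with arbitrarily weak feedback.

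Theorem 3 gives the statistical cost below the threshold. It exceeds the parametric rate by a factor that is larger than every power of $\log n$ and smaller than every power of $n$.

The proofs connect the problem to weakly hyperbolic equations, for which Gevrey thresholds are classical (Ohya, 1964; Leray, 1966). Each experiment gives a differential equation of the type studied by Darboux (1910). Our counterexample uses a cascade of waves, an idea from the non-uniqueness examples of Cohen and Pliś (see Pliś, 1961; Hörmander, 1983, Section 13.6). We cannot apply those examples directly, because we need a real, compactly supported solution and may vary only one real coefficient.

### 1.3 Organization

Section 2 describes the model and Section 3 the confidence statements. Section 4 contains the results on identifiability and rates, and Section 5 discusses their limits. Longer proofs are in the appendices. The letters $c,C$ denote positive constants that may change from line to line.

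## 2 Assumed invariance under feedback

Consider the structural equations
$$X_j=f_j(X_{-j},\varepsilon_j),\qquad j=1,\dots,d,$$
on $Q=[0,1]^d$, where the $\varepsilon_j$ are independent and uniform on $[0,1]$. Each $f_j$ is strictly increasing in its noise, as in the quantile representation of Peters et al. (2016, Section 6.1). We describe the model by $F=(F_1,\dots,F_d)$, where
$$F_j(x)=P\{f_j(x_{-j},\varepsilon_j)\le x_j\}.$$
The equations then read $F(X)=\varepsilon$.

Let $\pi_A$ be the minor of the Jacobian $DF$ obtained by deleting the rows and columns in $A$. We abbreviate $\pi_0=\pi_\emptyset$ and $\pi_j=\pi_{\{j\}}$.

**Assumption 1 (Regularity).** $F$ is smooth on $Q$, $F_j=x_j$ on the faces $x_j\in\{0,1\}$, and all $\pi_A$ are positive on $Q$.

An example is the sigmoidal network $X_j=\operatorname{expit}\{h_j(X_{-j})+N_j\}$ with logistic $N_j$ and smooth $h_j$ such that $\sum_k|\partial_kh_j|<4$. There $DF$ is diagonally dominant.

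**Proposition 1.** *Let $F$ be regular, and randomise the variables in $A$ independently with densities $\nu_k$. The equations have a unique solution. The residuals $F_j(X)$, $j\notin A$, are independent, uniform and independent of $X_A$, and $X$ has density $\pi_A(x)\prod_{k\in A}\nu_k(x_k)$.*

**Proof.** Fix $x_A$. A map on a rectangle whose Jacobian has positive principal minors is injective (Gale and Nikaidô, 1965), so $x_{A^c}\mapsto F_{A^c}(x)$ is injective. It is onto the unit cube by the boundary values and the Poincaré–Miranda theorem. The residuals equal the noise variables, and the density follows by a change of variables. $\square$

The residuals are thus invariant, but conditional distributions need not be. With two variables, let
$$F_1=x+\tfrac14x(1-x)(1-2y),\qquad F_2=y+\tfrac14y(1-y)(1-2x).$$
The density of $Y$ given $X=0$ is $1+\frac14(1-2y)$ when $X$ is randomised. In observational data it is proportional to the square of this function.

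### 2.1 Smoothness classes

For $s\ge1$, write $f\in G^s(M)$ if
$$|\partial^\alpha f|\le M^{|\alpha|+1}(|\alpha|!)^s\quad\text{for all multi-indices }\alpha,$$
and let $G^s=\bigcup_MG^s(M)$. These *Gevrey classes* increase with $s$, and $G^1$ consists of the analytic functions.

### 2.2 Plausible models and identifiable causal predictors

The strength of predictor $k$ is
$$b_k(F)=\sup\{|F_d(x)-F_d(x')|:\ x_{-k}=x'_{-k}\},$$
and the direct causes of $Y$ are $\mathbf{PA}_F(Y)=\{k\le p:b_k(F)>0\}$.

**Definition 1.** A triple $\theta=(F,j,\nu)$ with regular $F\in G^s$ is *plausible* if it generates the distributions of all environments. The *identifiable causal predictors* are
$$S_s(\mathcal E)=\bigcap_{\theta\text{ plausible}}\mathbf{PA}_F(Y).$$

If the true model belongs to $G^s$, then $S_s(\mathcal E)$ contains only direct causes.

## 3 Estimation of identifiable causal predictors

Let $\mathcal M(s,M)$ consist of the triples for which $F$ is regular, all $F_j$ and $\nu_e$ lie in $G^s(M)$, and all $\pi_A$ and $\nu_e$ are at least $1/M$. By Proposition 1, invariance of the residuals can be tested by comparing distribution functions.

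> **Invariant prediction with feedback**
>
> 1. Accept $\theta\in\mathcal M(s,M)$ if, in every environment, its distribution function differs from the empirical one on the grid $\{1/n,\dots,1\}^d$ by at most $c_n=\{\log(2dn^d/\alpha)/(2n)\}^{1/2}$. Call the accepted set $\hat{\mathcal M}$.
> 2. Set $\hat S=\bigcap_{\theta\in\hat{\mathcal M}}\mathbf{PA}_F(Y)$, with $\hat S=\emptyset$ if nothing is accepted.
> 3. Use the range of $F(x)$ over $\hat{\mathcal M}$ as a confidence band.

**Theorem 1.** *Let the true $\theta$ lie in $\mathcal M(s,M)$, with a design that need not be complete. With probability at least $1-\alpha$, $\theta\in\hat{\mathcal M}$ and hence $\hat S\subseteq\mathbf{PA}_F(Y)$.*

**Proof.** Apply Hoeffding's inequality at the $n^d$ grid points in each of the $d$ environments. $\square$

This is the coverage argument of Peters et al. It remains to see whether the procedure has any power.

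## 4 Identifiability results for feedback models

### 4.1 Unknown location of the interventions

Let $p^e$ be the density in environment $e$, $p^e_k$ its $k$th marginal, and $\mathbf e_k$ the $k$th unit vector. For $e\ge1$ and $k\le p$ define the observable quantity
$$J_e(k)=\int_0^1p^e_k(v)\,\frac{p^0(v\mathbf e_k)}{p^e(v\mathbf e_k)}\,dv .$$
On the edge $\{v\mathbf e_k\}$, every row of $DF$ other than the $k$th has only a diagonal entry, so $\pi_0/\pi_j=\partial_jF_j$ there. For $j=j(e)$ this gives
$$J_e(j)=1,\qquad J_e(k)=E^e\{\partial_jF_j(X_k\mathbf e_k)\}/\nu_e(0)\quad(k\neq j).$$
The locations are therefore identified if
$$J_e(k)\ne1\quad\text{for all }e\ge1\text{ and }k\ne j(e).\tag{1}$$
This plays the role of the requirement in Peters et al. that an intervention change the mean of its variable. It holds, for example, if $\nu_e(0)>\max\partial_jF_j$.

### 4.2 The threshold

**Theorem 2.** *Consider a complete design.*

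*(i) Let $1\le s\le2$, let $F\in G^s$ be regular, and suppose that the locations are known or that (1) holds. Then every plausible model has the mechanisms $F$. In particular,*
$$S_s(\mathcal E)=\mathbf{PA}_F(Y),$$
*and the distribution under every joint intervention is identified.*

*(ii) Let $s>2$. There are regular $F,\tilde F\in G^s$ that give the same distribution in every environment, for all choices of the $\nu_e$, although*
$$\mathbf{PA}_F(Y)=\emptyset,\qquad\mathbf{PA}_{\tilde F}(Y)=\{1,\dots,p\}.$$
*They can be chosen arbitrarily close in $C^1$ to one acyclic model. They also agree under every joint randomisation of predictors that does not include both $X_1$ and $X_2$.*

The number 2 arises as follows. Each experiment determines one diagonal entry of the Jacobian of $F^{-1}$. The entry for $Y$ is missing and has to be recovered from the observational density. This loses one derivative for every two integrations. After $N$ repetitions, the loss $(N!)^s$ competes with a gain of order $(N!)^{-2}$.

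**Remark.** The threshold requires both feedback and the absence of an experiment on $Y$. Among acyclic models, $\pi_0/\pi_j=\partial_jF_j$ and $\pi_0=\prod_j\partial_jF_j$, which determines $F$ without any higher smoothness. If $Y$ is randomised as well, inequality (3) below holds for all coordinates and no derivative is lost.

### 4.3 Optimal width of the confidence bands

Let $\mathcal M^*(s,M)$ consist of the $\theta\in\mathcal M(s,M)$ that have a complete design and satisfy $|J_e(k)-1|\ge1/M$ for $k\neq j(e)$. Put
$$r_n(c)=n^{-1/2}\exp\{c(\log n)^{s/2}\}.$$

**Theorem 3.** *Let $1<s<2$.*

*(i) There is a constant $C$ such that the following holds with probability at least $1-\alpha$, for all large $n$ and all $\theta\in\mathcal M^*(s,M)$. Every accepted model has the true locations and satisfies $\|\tilde F-F\|_\infty\le r_n(C)$, and*
$$\{k:b_k(F)>2r_n(C)\}\subseteq\hat S\subseteq\mathbf{PA}_F(Y).$$

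*(ii) If $M$ is sufficiently large, there are $c>0$ and $\theta_n,\tilde\theta_n\in\mathcal M^*(s,M)$ with the same interventions and the following properties. Under $\theta_n$ the target has no cause. Under $\tilde\theta_n$ every predictor has strength at least $r_n(c)$. The total variation distance between the laws of the two samples tends to zero.*

By (ii), no estimator of $F_d$ is uniformly more accurate than a constant times $r_n(c)$. Moreover, no method with family-wise error rate $\alpha$ detects all causes of strength $r_n(c)$ with probability above $\alpha+o(1)$. Both limits apply even if the interventions are known.

## 5 Discussion and future work

The design of invariant causal prediction remains sufficient under nonlinear feedback exactly up to Gevrey order 2. Beyond that order, an experimenter who wants a guarantee for all models must randomise the target or randomise predictors jointly.

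Our results assume independent monotone noise and positive densities on a cube. Hidden confounders and Gaussian tails are not covered. We use the invariance of all equations that are not intervened on, as Theorem 2(i) of Peters et al. does, and not only the invariance of the equation of $Y$. We have not tracked the dependence of the constants on $p$, given an efficient algorithm, or determined the rate at $s=2$.

## Appendix A: Two interpolation inequalities

The class $G^s$ is closed under products, differentiation, composition, inversion of diffeomorphisms and solution of ordinary differential equations (Komatsu, 1979, 1980). The bounds on the result depend only on the bounds on the data, including lower bounds on Jacobians.

Let $\phi\ge0$ be a fixed linear function on $Q$. Put $\|f\|_\lambda=\sup_Qe^{-\lambda\phi}|f|$ and $D_k=u_k(1-u_k)\partial_k$.

**Lemma 1.** *Let $f\in G^s(B)$ on $Q$.*

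*(a) If $f$ vanishes on $\{\phi<t\}$, where $t\geq0$, then for integers $N\ge2$ and $1\le\lambda\le N^s$,*
$$\|D_kf\|_\lambda\le CN^s(\|f\|_\lambda+e^{-N-\lambda t}).$$

*(b) If $\|f\|_\infty\le\omega<1/3$, then $\|\partial_kf\|_\infty\le C\omega\log^{s+1}(1/\omega)$.*

*The constants depend only on $s$, $B$ and $\phi$.*

**Proof.** (a) Let $g=e^{-\lambda(\phi-t)}f$. Leibniz's rule gives $|\partial_k^rg|\le B(CN^s)^r$ for $r\le N$. Substitute $u_k=\operatorname{expit}(v)$, so that $D_k=d/dv$.

The $N$th derivative of $g$ at $v_0$ equals that of $T\circ\operatorname{expit}$, where $T$ is the Taylor polynomial of degree $N$ of $g$ in $u_k$. Since $|\operatorname{expit}'|\le1$ on $|\operatorname{Im}v|\le1$, we have $|T\circ\operatorname{expit}|\le Be^{CN}$ on the disc of radius $N^{1-s}$ about $v_0$. Cauchy's estimate gives $\|D_k^Ng\|_\infty\le(CN^s)^N$.

Kolmogorov's inequality on the line states that $\|g'\|_\infty\le\frac\pi2\|g\|_\infty^{1-1/N}\|g^{(N)}\|_\infty^{1/N}$. As $y^{1-1/N}\le e(y+e^{-N})$ for $y\geq0$, we obtain $\|D_kg\|_\infty\le CN^s(\|g\|_\infty+e^{-N})$. Finally use $e^{-\lambda(\phi-t)}D_kf=D_kg+\lambda gD_k\phi$.

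(b) Let $N=\lceil\log(1/\omega)\rceil$. Take a segment in direction $k$, of length $h=cN^{1-s}$, that contains the given point. For small $c$, the Taylor polynomial of degree $N-1$ at this point approximates $f$ within $Be^{-N}$ on the segment. Markov's polynomial inequality bounds its derivative by $2N^2h^{-1}(\omega+Be^{-N})$. $\square$

## Appendix B: Proofs of Theorems 2(i) and 3(i)

**Proposition 2.** *Let $F,\tilde F\in G^s(M)$ be regular with principal minors at least $1/M$, and suppose that $\|\pi_j-\tilde\pi_j\|_\infty\le\omega$ for $j=0,\dots,p$. If $s\le2$ and $\omega=0$, then $F=\tilde F$. If $s<2$ and $\omega>0$ is small, then*
$$\|F-\tilde F\|_\infty\le\omega\exp\{C\log^{s/2}(1/\omega)\}.$$

**Proof.** Let $\Phi=F^{-1}$, $\tilde\Phi=\tilde F^{-1}$ and $\delta=\tilde\Phi-\Phi$. These maps have uniform $G^s$ bounds, and $\Phi_k=\tilde\Phi_k=u_k$ on the faces $u_k\in\{0,1\}$. Take $\phi(u)=u_1+\dots+u_p+Lu_d$, with $L$ so large that $\partial_y(\phi\circ F)\ge1$.

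*The predictors.* Cramer's rule gives $\partial_j\Phi_j=(\pi_j/\pi_0)\circ\Phi$. Hence
$$|\partial_j\delta_j|\le C(|\delta|+\omega),\qquad j\le p.\tag{2}$$
Integrating from $u_j=0$ yields
$$\|\delta_j\|_\lambda\le C\lambda^{-1}(\|\delta\|_\lambda+\omega),\qquad j\le p.\tag{3}$$

*The target.* Since $\det D\Phi=1/(\pi_0\circ\Phi)$, the two determinants differ by at most $C(|\delta|+\omega)$. Replacing one row at a time, starting with the last,
$$\det D\tilde\Phi-\det D\Phi=\det(\nabla\Phi_1,\dots,\nabla\Phi_p,\nabla\delta_d)+\sum_{j\le p}\sum_{k\le d}c_{jk}\,\partial_k\delta_j .$$
By the chain rule, the first term on the right is $\det D\Phi\cdot\{\partial_y(\delta_d\circ F)\}\circ\Phi$.

The coefficient $c_{jk}$ is the $(j,k)$ cofactor of a matrix whose $l$th row is $\nabla\Phi_l$ or $\nabla\tilde\Phi_l$. On the faces $u_k\in\{0,1\}$, row $k$ vanishes outside column $k$. For $k\ne j$ the cofactor therefore vanishes on these faces, and $|c_{jk}|\le Cu_k(1-u_k)$. For $k=j$ we use (2). Thus
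$$|\partial_y(\delta_d\circ F)|\le C\Big(|\delta|+\omega+\sum_{j\le p}\sum_k|D_k\delta_j|\Big)\circ F .$$
Integrating from $y=0$ gives
$$\|\delta_d\|_\lambda\le C\lambda^{-1}\Big(\|\delta\|_\lambda+\omega+\max_{j\le p,\,k}\|D_k\delta_j\|_\lambda\Big).\tag{4}$$

*Combining the estimates.* Suppose that $\delta=0$ on $\{\phi<t\}$, which always holds for $t=0$. Lemma 1(a), (3) and (4) give
$$\|\delta\|_\lambda\le C(\lambda^{-1}+N^s\lambda^{-2})(\|\delta\|_\lambda+\omega)+CN^se^{-N-\lambda t}.$$
Take $\lambda=C_1N^{s/2}$, where $C_1$ is large and independent of $t$. For all large $N$,
$$\|\delta\|_\lambda\le\omega+CN^se^{-N-\lambda t}.\tag{5}$$

For the first claim we may assume $s=2$. Then (5) gives $|\delta(u)|\le CN^2\exp[N\{C_1(\phi(u)-t)-1\}]$. Letting $N\to\infty$ shows that $\delta=0$ on $\{\phi<t+1/C_1\}$. Finitely many repetitions give $\delta=0$ on $Q$.

For the second claim take $t=0$ and $N=\lceil\log(1/\omega)\rceil$ in (5), and use $\|F-\tilde F\|_\infty\le C\|\delta\|_\infty\le Ce^{C\lambda}\|\delta\|_\lambda$. $\square$

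**Proof of Theorem 2(i).** By Section 4.1, every plausible model has the true locations. The marginal of $X_{j(e)}$ gives $\nu_e$, and Proposition 1 then gives $\pi_0,\dots,\pi_p$. Apply Proposition 2. $\square$

**Proof of Theorem 3(i).** Work on the event $\theta\in\hat{\mathcal M}$. The distribution functions of any accepted model are within $2c_n+C/n$ of the true ones on $Q$. Applying Lemma 1(b) $d$ times shows that the densities differ by at most $n^{-1/2}(\log n)^C$.

The densities are bounded above and below, so the same bound holds for the $J_e(k)$. For large $n$ the locations therefore agree. The bound then holds for the $\nu_e$ and for $\pi_0,\dots,\pi_p$, and Proposition 2 gives $\|\tilde F-F\|_\infty\le r_n(C)$. Finally, $b_k(\tilde F)\ge b_k(F)-2r_n(C)$. $\square$

## Appendix C: From a linear equation to two causal models

Both negative results follow from an exact reduction to the linear operator
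$$P_w\psi=\psi_{x\tau}+w\,\psi_{z\tau}-\psi_x .$$
Subscripts $x,z,\tau$ denote partial derivatives. Let $\Omega=(\frac14,\frac34)\times(0,\frac13)\times(0,1)$.

**Proposition 3.** *Let $s>1$, and fix a real $w\in G^s$ with compact support in $\Omega$. Let $\psi\in G^s$ be real, compactly supported in $\Omega$ and sufficiently small in $C^3$. There are regular $F,\tilde F\in G^s$ with the following properties.*

*(a) For $A\subseteq\{1,\dots,p\}$, we have $\pi_A=\tilde\pi_A$ if $A$ contains exactly one of $1,2$, and $\|\pi_A-\tilde\pi_A\|_\infty\le C\|P_w\psi\|_\infty$ if it contains neither.*

*(b) $F_d=y$, and $b_k(\tilde F)\ge c\|\psi\|_\infty$ for all $k\le p$.*

*(c) Their Gevrey bounds depend only on those of $w$ and $\psi$. As $\psi\to0$ in $C^3$, both converge in $C^1$ to one regular acyclic model.*

**Proof.** First let $p=2$, and write $(x,z,y)$ for the values of $(X_1,X_2,Y)$. Choose a probability density $\gamma\in G^s$ supported in $(\frac34,1)$ and put
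$$q(x,y)=\tfrac14e^y+(1-\tfrac14e^y)\gamma(x),\qquad U_0(x,y)=\int_0^xq(x',y)\,dx'.$$
Let $Z(x,z,\tau)$ solve $Z_x+wZ_z=0$ with $Z=z$ at $x=0$. Then $Z_z>0$, and $Z=z$ near $z=0$ and $z=\frac13$.

*The region $z\le\frac13$.* Define functions of $(x,z,\tau)$ by
$$e^{g}=e^\tau+\psi_x,\qquad U=U_0(x,\tau)+\tfrac14\psi_\tau .$$
Since $q=\frac14e^y$ for $x\le\frac34$, direct differentiation gives
$$U_x=q(x,g)\,g_\tau,\qquad U_x+wU_z=q(x,g)+\tfrac14P_w\psi .\tag{6}$$
Change coordinates by $y=g(x,z,\tau)$. Regard $\tilde F=(U,Z,\tau)$ and $r=Z_z/g_\tau$ as functions of $(x,z,y)$. By (6),
$$\tilde\pi_1=r,\qquad\tilde\pi_2=\frac{U_x}{g_\tau}=q,\qquad\tilde\pi_0=\frac{U_xZ_z-U_zZ_x}{g_\tau}=r\,(q+\tfrac14P_w\psi).$$
Define $F=\big(U_0(x,y),\ \int_0^zr(x,z',y)\,dz',\ y\big)$. Its minors are $\pi_1=r$, $\pi_2=q$ and $\pi_0=rq$.

*The region $\frac13\le z\le\frac23$.* Near $z=\frac13$ we have $\tilde F=(U_0,z,y)$ and $F=(U_0,z+m,y)$, where $m(x,y)=\int_0^{1/3}(r-1)\,dz$. Let $H\in G^s$ equal $0$ near $\frac13$ and $1$ near $\frac23$. Continue the models by
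$$F=(U_0,\ z+m-mH(z),\ y),\qquad\tilde F=(U_0,\ z-mH(z),\ y).$$
Their principal minors agree.

*The region $z\ge\frac23$.* Here we exchange the two models. The reflection of a map $G$ is $(G_1,1-G_2,G_3)(x,1-z,y)$, and reflection preserves principal minors. Let $F$ be the reflection of $\tilde F$ from the first region, and $\tilde F$ the reflection of $F$. The formulas match near $z=\frac23$, and both maps have the boundary values of Assumption 1.

As $\psi\to0$ in $C^3$, both maps converge in $C^1$ to a model with causal order $Y,X_1,X_2$ and positive diagonal derivatives. Hence both are regular for small $\psi$.

*More predictors.* For $p>2$, put $F_k=\tilde F_k=x_k$ for $3\le k\le p$. For each $(x_3,\dots,x_p)$, apply the construction to $\chi(x_3,\dots,x_p)\psi$. Here $\chi\in G^s$ is a bump function with maximum $1$ that vanishes near the boundary. The Jacobians are block triangular, so (a) and (c) hold.

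*Removing the causes in the first model.* In both models use $y'=F_d(x_1,\dots,x_p,y)$ as the new target coordinate. This multiplies all minors $\pi_A,\tilde\pi_A$ with $d\notin A$ by a common factor. The change of coordinates tends to the identity in $C^1$, so regularity, (a) and (c) are preserved. Now $F_d=y'$.

On $z\le\frac13$ nothing has changed. There $|\tilde F_d-y|=|\tau-g|$ is at least $c\|\psi_x\|_\infty\ge c\|\psi\|_\infty$ at some point, and it vanishes when any one predictor is set to $0$. This proves (b). $\square$

## Appendix D: Proof of Theorem 3(ii)

We localise exact solutions by superposition. For $l\in(0,1]$ and $R\ge1$ let
$$k_{l,R}(\xi)=\frac{\sin(l\xi)}{\pi\xi}\,e^{-\xi^2/R}\,\mathbf 1\{|\xi|\le R\}.$$

**Lemma 2.** *Let $m$ be holomorphic and bounded by $1$ on the square $|\operatorname{Re}\xi|,|\operatorname{Im}\xi|\le R$. For real $v$ put $I(v)=\int k_{l,R}(\xi)e^{i\xi v}m(\xi)\,d\xi$. Then $|I(v)|\le R$. If $\big||v|-l\big|\ge\gamma$ with $\gamma\in(0,1]$, then*
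$$\big|I(v)-m(0)\mathbf 1\{|v|<l\}\big|\le C\gamma^{-1}e^{-R\gamma^2/4}.$$

**Proof.** The first bound follows from $|k_{l,R}|\le1/\pi$. For the second, indent the contour below $0$ and split the integrand into the two terms containing $e^{i\xi(v\pm l)}/(2\pi i\xi)$. If $v\pm l>0$, move the contour to $\operatorname{Im}\xi=R\gamma/2$, which collects the residue $m(0)$. Otherwise move it to $\operatorname{Im}\xi=-R\gamma/2$. On the new contours, including their vertical parts, the exponentials are at most $e^{-R\gamma^2/4}$ and $|\xi|\ge R\gamma/2$. $\square$

Centre the coordinates at the midpoint of $\Omega$, and put $\zeta=z-x^2/2$ and $l=1/50$. Fix $w$ such that $w=x$ on the box $|x|,|\zeta|,|\tau|\le3l$. On this box,
$$E(\kappa,\eta)=\exp\Big\{i\kappa\zeta+i\eta\tau-\frac{\kappa x^2}{2(\eta+i)}\Big\}$$
solves $P_wE=0$. For large $N$ and $R=N/10$ let
$$W=\iint k_{l,R}(\xi_1)k_{l,R}(\xi_2)\,E(N^2+\xi_1,N+\xi_2)\,d\xi .$$
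On the squares of Lemma 2 we have $\operatorname{Re}\{\kappa/(\eta+i)\}\ge N/2$. Hence $W(0)=1+o(1)$. Moreover, $W$ and its first derivatives are $O(e^{-c_0N})$, for some $c_0>0$, wherever $\max(|x|,|\zeta|,|\tau|)\ge2l$.

At complex distance $r\le1$ from the box, $|W|\le N^2e^{CN^2r}$. For $|\alpha|=j$, Cauchy's estimate with $r=\min(1,j/N^2)$ gives
$$|\partial^\alpha W|\le N^2C^j(N^{2j}+j!)\le2N^2C^j(j!)^se^{sN^{2/s}}.$$
Define $N$ by $sN^{2/s}=\frac14\log n$. Let $\chi\in G^s$ be supported in the box and equal to $1$ where $|x|,|\zeta|,|\tau|\le2l$. Put
$$\psi_n=n^{-1/2}e^{c_0N/2}\,\chi\operatorname{Re}W .$$
Since $s<2$, these functions are bounded in $G^s$ and tend to zero in $C^3$. They satisfy
$$\|\psi_n\|_\infty\ge r_n(c),\qquad\|P_w\psi_n\|_\infty=o(n^{-1/2}).$$

Apply Proposition 3. Choose fixed densities $\nu_e$ with $\nu_e(0)$ more than twice every diagonal derivative of the two models. For large $M$, both triples then lie in $\mathcal M^*(s,M)$. Their densities are bounded below and differ by $o(n^{-1/2})$, so the Kullback–Leibler divergence between the samples tends to zero. Pinsker's inequality completes the proof. $\square$

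## Appendix E: Proof of Theorem 2(ii)

**Proposition 4.** *For every $s>2$ there are real $w,\psi\in G^s$ with compact support in $\Omega$ such that $\psi\not\equiv0$ and $P_w\psi=0$.*

Theorem 2(ii) follows by applying Proposition 3 to a small multiple of $\psi$.

To prove Proposition 4, it suffices to find a non-zero solution on a half-space $\{x\le x_*/2\}$, with $x_*>0$, whose support is a bounded subset of $\{x\ge0,\ |\tau|\le\frac14\}$. Indeed, the form of the equation is preserved by translating $\tau$, by affine changes of $z$, and by any substitution $x\mapsto a(x)$, which multiplies $w$ by $a'(x)$. Taking $a(x)=x_*/2-C(x-\frac12)^2$ then gives a solution with compact support in $\Omega$, and $w$ can be cut off outside this support.

We add up waves of increasing frequency and cut each one off where the next one dominates. The error caused by the cut-off is then absorbed into $w$. In this appendix, $n$ indexes the waves.

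### E.1 Scales and norms

Fix $a\ge1$ and $\epsilon\in(0,\frac12)$ such that
$$1+\frac1a<s-1,\qquad\frac{1+2\epsilon}{s-1}\le1-\frac\epsilon2 .\tag{7}$$
This is possible because $s>2$. Let $\sigma(x)=\exp(-x^{-a})$ for $x>0$ and $\sigma(x)=0$ otherwise, so that $\sigma\in G^2$. Put
$$\zeta=z+x+\tau\sigma(x),\qquad w_0=-1-\tau\sigma'(x),\qquad P=P_{w_0}.$$
Choose $x_*<1$ so small that $\sigma'\le\frac12$, $|\sigma''|\le\frac14$ and $\sigma'/\sigma\ge3$ on $(0,x_*]$.

Define $x(t)$ by $\sigma(x(t))=2^{-t}$, and let $l(t)=\frac14-\frac1t$. For large $t$ consider the increasing boxes
$$B(t)=\{x(t)\le x\le x_*,\ |\zeta|\le l(t),\ |\tau|\le l(t)\}.$$
The shells $S_n=B(n+\frac34)\setminus B(n+\frac14)$ are disjoint. Write
$$\Lambda=\Lambda_n=2^n,\qquad\varrho_n=\Lambda^{-1-2\epsilon},\qquad\Delta_n=x(n)-x(n+1)\asymp n^{-1-1/a}.$$

On a given set, let
$$[f]_h=\sum_\alpha h^{|\alpha|}(\alpha!)^{-s}\sup|\partial^\alpha f|.$$
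These norms are submultiplicative, and $[\partial f]_h\le C_h[f]_{2h}$. If $f$ has a holomorphic extension bounded by $1$ within distance $\varrho$ of the set, Cauchy's estimate gives
$$\log[f]_h\le C_h\,\varrho^{-1/(s-1)}.\tag{8}$$

Call a sequence $f_n$ *moderate* if $\log[f_n]_h\le C_h\Lambda^{1-\epsilon/2}$, and *negligible* if $\log[f_n]_h\le-c\Lambda/n^2$. In both cases the bound is required for every $h$ and all large $n$. We use the following rules.

- Both classes are closed under sums, products and differentiation.
- A moderate sequence times a negligible one is negligible.
- If $1/f_n$ is moderate, a negligible change of $f_n$ changes $1/f_n$ negligibly, by the Neumann series.
- By (7) and (8), a holomorphic bound $\exp(C\Lambda^{1-\epsilon/2})$ within distance $\varrho_n$ implies that a sequence is moderate. A bound $\exp(-c\Lambda/n^2)$ implies that it is negligible.

### E.2 Exact waves

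For large $|\nu|$ with $|\arg\nu|\le\pi/4$, the contraction principle gives a holomorphic solution $\eta=\nu+O(\log|\nu|)$ of $\eta+i\log\eta=\nu$. Take $\nu=\kappa\sigma(x)+\beta$ and set
$$E(\kappa,\beta)=\frac{\eta^\tau}{\eta+i}\exp\Big\{i\kappa\zeta+i\beta\tau+\int_{x(n)}^x\frac{\kappa}{\eta+i}\,dx'\Big\}.$$
Then $PE=0$. To verify this, write $E=f(x)e^{i\kappa z+i\eta\tau}$, so that
$$PE/E=i\eta'+i(\eta+i)(f'/f+i\eta'\tau)+(1+\tau\sigma')\kappa\eta .$$
This vanishes because $(\eta+i)\eta'=\kappa\sigma'\eta$ and $f'/f=i\kappa+(\kappa-\eta')/(\eta+i)$.

Let $\kappa_n=\Lambda^{2+\epsilon}$ and $\mu_n=2^{-n-2}$. On $[x(n+1),x_*]$ define $\ell_n$, up to one constant common to all $n$, by
$$\ell_n'=\frac1{\sigma-\mu_n},\qquad\ell_n(x(n))=\ell_{n+1}(x(n)).$$
We have $0<\ell_{n+1}'<\ell_n'\le4\Lambda$, and $\ell_n'-\ell_{n+1}'\ge\Lambda/32$ on $[x(n+1),x(n-1)]$. Therefore
$$\ell_n-\ell_{n+1}\le-c\Lambda/n^2\ \text{ for }x\le x(n+\tfrac14),\qquad\ell_n-\ell_{n+1}\ge c\Lambda/n^2\ \text{ for }x\ge x(n-\tfrac14).\tag{9}$$
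Also $\ell_n-\ell_{n+1}\le4\Lambda$ throughout. Summing the second inequality of (9) at $x_*$ shows that $\ell_n\le\ell_n(x_*)\le-c\Lambda/n^2$ for large $n$.

Put $E_n=e^{\ell_n(x(n))}E(\kappa_n,-\kappa_n\mu_n)$. Within complex distance $c\Delta_n$ of $B(n+1)$, for small $c$, the function $\sigma-\mu_n$ changes by a factor close to $1$. There $\nu=\kappa_n(\sigma-\mu_n)$ satisfies $|\nu|\ge c\Lambda^{1+\epsilon}$, and
$$\kappa_n/(\eta+i)=\ell_n'+O(n\Lambda^{-\epsilon}).$$
Since $(E_n)_{z\tau}=-\kappa_n\eta E_n$, we obtain at real points
$$\log|E_n|=\ell_n+O(n),\qquad\arg(E_n)_{z\tau}=\kappa_n(\zeta-\mu_n\tau)+\vartheta_n(x,\tau),\tag{10}$$
where $\vartheta_n$ has a uniformly bounded holomorphic extension within distance $c\Delta_n$. Within distance $\varrho_n$, $\log E_n$ changes by $O(\kappa_n\varrho_n)=O(\Lambda^{1-\epsilon})$. In particular, $(e^{-\ell_n}E_n)^{\pm1}$ is moderate.

### E.3 The cascade

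With $R=\Lambda^{1+\epsilon/2}$ define
$$W_n=e^{\ell_n(x(n))}\iint k_{l(n),R}(\xi_1)\,k_{l(n),R}(\xi_2)\,E(\kappa_n+\xi_1,-\kappa_n\mu_n+\xi_2)\,d\xi .$$
Then $PW_n=0$. For complex $|\xi_i|\le2R$, the relative changes of $\nu$ and $\kappa$ are $O(\Lambda^{-\epsilon/2})$. The normalised wave under the integral is therefore $E_ne^{i\xi_1\zeta+i\xi_2\tau}m(\xi)$, where $m(0)=1$ and $|m|\le\exp(C\Lambda^{1-\epsilon/2})$.

Apply Lemma 2 in each variable. It gives $|W_n/E_n|\le\exp(C\Lambda^{1-\epsilon/2})$ on $B(n+1)$, and
$$\frac{W_n}{E_n}=\begin{cases}1+O(e^{-cR/n^4})&\text{if }\max(|\zeta|,|\tau|)\le l(n-\frac14),\\ O(e^{-cR/n^4})&\text{if }\max(|\zeta|,|\tau|)\ge l(n+\frac14).\end{cases}\tag{11}$$
These bounds persist within distance $\varrho_n$, because $R\varrho_n\le1$. In particular, $W_n$ is negligible on $B(n+1)$.

Let $\chi_n$ equal $1$ on $B(n+\frac13)$ and vanish on the part of $\{x\le x_*\}$ outside $B(n+\frac23)$. A product of rescaled $G^2$ step functions in $x,\zeta,\tau$ satisfies $|\partial^\alpha\chi_n|\le C(Cn^2)^{|\alpha|}(|\alpha|!)^2$, so it is moderate. For large $n_0$ put
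$$u=\sum_{n\ge n_0}\chi_nW_n,\qquad\psi^0=\operatorname{Re}u .$$
The series converges in $G^s$ on $\{x\le x_*\}$. The error $P\psi^0$ vanishes outside the closures $S_n'\subset S_n$ of the sets $B(n+\frac23)\setminus B(n+\frac13)$.

We claim that
$$u=E_{n+1}(1+\text{negligible})\quad\text{on }S_n.\tag{12}$$
Consider the term with index $m$.

- For $m<n$ it vanishes on $S_n$.
- For $m=n$, each point of $S_n$ has $x\le x(n+\frac14)$ or $\max(|\zeta|,|\tau|)\ge l(n+\frac14)$. In the first case use (9). In the second use (11) and $\ell_n-\ell_{n+1}\le4\Lambda$.
- For $m=n+1$ use the first line of (11).
- For $m\ge n+2$, (9) gives $\ell_m-\ell_{n+1}\le-c\Lambda_m/m^2$. By (8) with radius $\varrho_m$, the sum of the ratios $W_m/E_{n+1}$ is negligible.

This proves (12).

### E.4 Correction on the zero set

We would like to divide the error by $\psi^0_{z\tau}$, but this real function has zeros. We first remove the error on the zero set.

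Work on $S_n$ and write $\kappa=\kappa_{n+1}$ and $\mu=\mu_{n+1}$. Call $f$ *small* if $e^{-\ell_{n+1}}f$ is negligible. Small functions are negligible, and they remain small under differentiation and under multiplication by moderate functions. By (12), $P\psi^0$ is small. By (10) and (12),
$$\psi^0_{z\tau}=|u_{z\tau}|\cos\Theta,\qquad\Theta=\kappa(\zeta-\mu\tau)+\vartheta_{n+1}+\text{negligible},\tag{13}$$
and $e^{\ell_{n+1}}/|u_{z\tau}|$ is moderate.

The vector fields
$$L_x=\partial_x-(\Theta_x/\Theta_z)\partial_z,\qquad L_\tau=\partial_\tau-(\Theta_\tau/\Theta_z)\partial_z$$
commute and are tangent to $\Sigma=\{\cos\Theta=0\}$. Define
$$\rho=\Theta_x/\Theta_\tau,\qquad b=\rho-L_x\rho/\rho,\qquad K=L_\tau b .$$
For the leading phase $\kappa(\zeta-\mu\tau)$, the choice of $x_*$ gives
$$\rho=\frac{1+\tau\sigma'}{\sigma-\mu},\qquad K=\frac{\sigma'}{\sigma-\mu}-\frac{\sigma''}{(1+\tau\sigma')^2}\ge2 .$$
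By Cauchy's estimate, adding $\vartheta_{n+1}$ changes $\rho$ by a relative amount $O(n^C\Lambda^{-1-\epsilon})$, and changes $K$ by $O(n^C\Lambda^{-\epsilon})$. Before the negligible part of (13) is added, the moduli of $\Theta_x,\Theta_z,\Theta_\tau$ and $K$ thus lie between $1$ and $\Lambda^C$ within distance $\varrho_n$. By the rules of E.1, these four functions and their reciprocals are moderate for the full phase. So are $\cos\Theta$ and $\sin\Theta$.

Now define the small real functions
$$h_0=-\frac{P\psi^0}{\rho e^\tau K},\qquad v_0=e^\tau(bh_0-L_xh_0),\qquad h_1=\rho e^\tau L_\tau h_0,$$
$$v_1=v_0-\frac{v_0+h_1-(v_0)_\tau}{\Theta_\tau}\sin\Theta\cos\Theta,\qquad v=v_1-\frac{(v_1)_{z\tau}}{2\Theta_z\Theta_\tau}\cos^2\Theta .$$
They are supported in $S_n'$. By construction,
$$v=v_0,\qquad v_\tau=v_0+h_1,\qquad v_{z\tau}=0\qquad\text{on }\Sigma.$$
On $\Sigma$ we thus have $v_{x\tau}=L_xv_\tau$. The identity $v_x=\rho v_\tau+L_xv-\rho L_\tau v$ holds everywhere. Hence, on $\Sigma$,
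$$\begin{aligned}Pv&=(L_x-\rho)h_1+\rho(L_\tau-1)v_0\\&=\rho e^\tau(L_xL_\tau h_0-bL_\tau h_0)+\rho e^\tau(bL_\tau h_0+Kh_0-L_\tau L_xh_0)\\&=\rho e^\tau Kh_0=-P\psi^0 .\end{aligned}$$
Consequently
$$f_1=P(\psi^0+v)/|u_{z\tau}|,\qquad f_2=v_{z\tau}/|u_{z\tau}|$$
are negligible, supported in $S_n'$, and zero on $\Sigma$.

### E.5 Division

Let $f$ be $f_1$ or $f_2$, multiplied by a fixed $G^2$ cut-off in $x$ that equals $1$ for $x\le x_*/2$ and vanishes near $x_*$. Extend $\Theta$ to the slab $\{x(n+1)\le x\le x_*,\ |\tau|\le\frac14\}$ by cutting off its negligible part between $S_n'$ and the complement of $S_n$.

Put $z'=\Theta/\kappa$. By (7) and (8), $[\vartheta_{n+1}]_h=e^{o(n)}$, so $[z'-\zeta]_h\to0$. The change of coordinates to $(x,z',\tau)$ and its inverse therefore have $G^s$ bounds independent of $n$. In the new coordinates $f$ has compact support, and its Fourier transform satisfies
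$$|\hat f(\xi)|\le C\exp(-c\Lambda/n^2-c|\xi|^{1/s}).\tag{14}$$

The zeros of $\cos\kappa z'$ are simple, so $g=f/\cos\kappa z'$ is smooth and has the same support as $f$. Let $\mathbf e$ be the unit vector dual to $z'$. Iterating the identity $2\hat f(\xi)=\hat g(\xi-\kappa\mathbf e)+\hat g(\xi+\kappa\mathbf e)$ gives, for either sign,
$$\hat g(\xi)=2\sum_{j\ge0}(-1)^j\hat f\big(\xi\pm(2j+1)\kappa\mathbf e\big).$$
Choose the sign of $\xi\cdot\mathbf e$. The $j$th argument then has length at least $\max(|\xi|,2j+1)$, so $\hat g$ satisfies (14) with other constants. Returning to the original coordinates, the functions $g_i=f_i/\cos\Theta$ satisfy
$$|\partial^\alpha g_i|\le e^{-c\Lambda/n^2}C^{|\alpha|+1}(|\alpha|!)^s\quad\text{on }\{x\le x_*/2\},\tag{15}$$
with $C$ independent of $n$.

Take $n_0$ so large that all preceding estimates hold and $|g_2|<\frac12$. On each shell $S_n$, $n\geq n_0$, set
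$$\psi=\psi^0+v,\qquad w=w_0-\frac{g_1}{1+g_2},$$
and elsewhere set $\psi=\psi^0$ and $w=w_0$. Both functions belong to $G^s$, by (15) and because $v$ is negligible. On each shell,
$$P\psi=g_1|u_{z\tau}|\cos\Theta,\qquad\psi_{z\tau}=(1+g_2)|u_{z\tau}|\cos\Theta .$$
Hence $P_w\psi=0$ on $\{x\le x_*/2\}$, and the second identity shows that $\psi\not\equiv0$. This proves Proposition 4, and with it Theorem 2(ii). $\square$
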